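\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\bm{A}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SALSA}{\texttt{SALSA}}
\DeclareMathOperator{\Range}{Range}

\title{\Large A Short Proof of the Relative Error Bound for the\\
Sequential Approximate Leverage-Score Algorithm}
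\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a half-page proof of the relative error bound of Eshragh, Yerbury,
Nazari, Roosta, and Mahoney for their leverage-score algorithm \SALSA. The
proof views the algorithm as an inexact Gram--Schmidt process and uses only the
Cauchy--Schwarz and triangle inequalities. It starts from the same guarantee on
the sketched regressions as the original proof, and it yields a smaller bound
that contains no condition number. Separately, we show that the sample size
quoted for that guarantee in the original paper is insufficient for very small
failure probabilities, and we prove that a corrected size suffices.
\end{abstract}

\section{Introduction}

The leverage-scores of a tall matrix quantify how much each row matters to its
column space. Randomized numerical linear algebra (\texttt{RandNLA}) uses them
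as sampling weights for least-squares problems. Since exact scores cost about
as much as the problem they are meant to accelerate, one works with estimates.

The algorithm \SALSA\ of Eshragh et al.\ \cite{salsa} builds such estimates one
column at a time. It regresses each new column on the earlier ones, with the
help of a row sketch and a column sketch, and adds the squared entries of the
normalized residual to the current scores. The main theorem of that paper
\cite[Theorem~4]{salsa} bounds the relative error of every score. Its proof
combines a block matrix inversion, seven further lemmas, and an induction in
two cases.

Two observations remove the need for this machinery. First, every computed
residual stays in the column space, where an error in norm automatically gives
a relative error in each score. Second, the column sketch is switched on only
after $\eps_2^{-2}$ columns, where $\eps_2$ is its accuracy parameter. By then
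the stated bound is so large that it holds for every outcome of the sampling.
Our contributions are the following:
\begin{itemize}
\item[(a)] A proof of \cite[Theorem~4]{salsa}, with its original constants,
that needs no induction, no estimate of the regression coefficients, and no
theorem on approximate matrix multiplication.
\item[(b)] A sharper bound from the same argument, free of condition numbers.
\item[(c)] A correction to the number of sampled rows, together with an example
showing that the correction is necessary.
\end{itemize}

Section~\ref{sec:background} recalls the two sketches and reviews earlier work.
Section~\ref{sec:theory} states the results, and Appendix~\ref{sec:proofs}
proves them. The whole argument for (a) and (b) is in Appendix~\ref{sec:main}.

\subsubsection*{Notation}

Vectors and matrices are bold, $\bv(i)$ is the $i$th entry of $\bv$, and
$\bm{e}_i$ is the $i$th coordinate vector. We write $\|\cdot\|$ for the
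Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and
$\kappa(\cdot)\ge1$ for the condition number. The data matrix has linearly
independent columns $\ba_0,\dots,\ba_{n-1}\in\mathbb{R}^m$. Its first $k$
columns form $\bA_k$, and $\bH_k$ is the orthogonal projector onto
$\Range(\bA_k)$. We omit the subscript $m$ used in \cite{salsa}.

\section{Background}\label{sec:background}

\subsection{Randomized Numerical Linear Algebra}

A \emph{sampling matrix} of size $s$ for a distribution $\pi$ has $s$
independent rows, each equal to $\bm{e}_i^\top/\sqrt{s\pi(i)}$ with probability
$\pi(i)$. \SALSA\ uses such matrices in two ways.

A \emph{row sketch} $\bS$ of size $s_1$ replaces the minimizer $\bphi$ of
$\|\bA\bphi-\ba\|$ by a minimizer $\hat\bphi$ of $\|\bS(\bA\hat\bphi-\ba)\|$.
Its accuracy parameter $\eps_1\in(0,1)$ refers to the guarantee
\begin{equation}\label{eq:ols}
\|\bA\hat\bphi-\ba\|\le(1+\eps_1)\|\bA\bphi-\ba\|.
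\end{equation}

A \emph{column sketch} $\bT$ of size $s_2$ replaces the product $\bA\hat\bphi$
by $\bA\bT^\top\bT\hat\bphi$. For an accuracy parameter $\eps_2>0$ and a
failure probability $\delta\in(0,1)$, the algorithm takes its size from
\cite{dkm}, namely
$s_2\ge\big(1+\sqrt{(8/\beta)\log(1/\delta)}\big)^2/(\beta\eps_2^2)$ with some
$\beta\in(0,1]$; see \cite[Theorem~3 and Algorithm~1, Step~$-1$]{salsa}. We
need only the consequence
\begin{equation}\label{eq:s2}
s_2\ge\eps_2^{-2}.
\end{equation}

\subsection{Leverage-score-based Sampling}

The \emph{leverage-score} $\ell_k(i)=\bH_k(i,i)$ is the squared norm of row $i$
of any matrix whose columns are an orthonormal basis of $\Range(\bA_k)$.
Estimates $\hat\ell_k$ have \emph{misestimation factor} $\beta_k\in(0,1]$ if
$\hat\ell_k(i)\ge\beta_k\ell_k(i)$ for all $i$. The analysis in \cite{salsa}
takes as an input, quoted there as Theorem~2, that sampling
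\begin{equation}\label{eq:quoted}
s_1\ge\frac{C\,k\log(k/\delta)}{\beta_k\,\eps_1^2}
\end{equation}
rows of $\bA_k$ according to such estimates gives \eqref{eq:ols} with
probability at least $1-\delta$. Here $C$ is an unspecified constant. We return
to this input in Section~\ref{sec:size}.

\subsection{Related Work}

The closest earlier work is \cite{salsa} itself and its predecessor for
autoregressive models \cite[Theorem~3]{lsar}, which has no column sketch. Both
bounds are linear in the number of columns and contain the squared condition
number. We know of no other proof of either.

The ingredients below are classical. The inequality in Lemma~\ref{lem:basis} is
the usual description of leverage-scores as $\ell_2$ sensitivities (see, for
example, \cite{mmwy}), and it is dual to the minimum-norm formula in
\cite[Lemma~2]{salsa}. Estimating leverage-scores by the row norms of a nearly
orthonormal basis is the idea behind the algorithm of Drineas et al.\
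\cite{dmmw}. Holodnak, Ipsen, and Wentworth \cite{hiw} compare scores through
perturbations of an orthonormal basis. Their general bounds deteriorate for
small scores because the column space may move, which cannot happen here. The
orthogonal splitting of a sketched residual is standard \cite{dmms}. What we
add is the application of these facts to \SALSA, and the observation that
\eqref{eq:s2} alone settles the case with a column sketch.

Proposition~\ref{prop:upper} follows the least-squares analysis of \cite{dmms},
in the form given by Larsen and Kolda \cite[Section~3]{lk}. The only change is
that Markov's inequality is applied once to all the steps together.
Proposition~\ref{prop:lower} adapts to \SALSA\ the rare-outlier obstruction of
Musco et al.\ \cite[Section~12.4]{mmwy}, who showed that least squares by
sampling and reweighting needs $\Omega(1/\delta)$ rows.

\section{\SALSA: Theoretical Results}\label{sec:theory}

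\subsection{Exact Leverage-Scores}

For $1\le k<n$, let $\bphi_k$ minimize $\|\bA_k\bphi-\ba_k\|$, and put
$\br_k=\bA_k\bphi_k-\ba_k$. Set $\br_0=-\ba_0$ and $\bq_k=\br_k/\|\br_k\|$. The
identity in the following lemma is the exact recursion of
\cite[Theorem~1]{salsa}, written as a sum.

\begin{lemma}[Residuals and Leverage-Scores]\label{lem:basis}
For $1\le d\le n$, every row $i$, and every $\bv\in\Range(\bA_d)$,
\[
\ell_d(i)=\sum_{k=0}^{d-1}\bq_k(i)^2
\qquad\text{and}\qquad
\bv(i)^2\le\ell_d(i)\,\|\bv\|^2 .
\]
\end{lemma}

\subsection{Approximate Leverage-Scores}

\SALSA\ evaluates the same sum with sketched residuals.

\begin{definition}[Sequential Approximate Leverage-Scores \cite{salsa}]
Set $\tilde\br_0=\hat\br_0=\br_0$ and
\[
\bu_k=\frac{\tilde\br_k}{\|\tilde\br_k\|},\qquad
\hat\ell_d(i)=\sum_{k=0}^{d-1}\bu_k(i)^2,
\]
where $\tilde\br_1,\tilde\br_2,\dots$ are computed in turn as follows. At step
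$k$, draw a sampling matrix $\bS_k$ of size $s_1$ for the distribution
$\hat\ell_k(i)/k$. The size $s_1$ may vary with the step. Let $\hat\bphi_k$
minimize $\|\bS_k(\bA_k\bphi-\ba_k)\|$, and put
\[
\hat\br_k=\bA_k\hat\bphi_k-\ba_k,\qquad
\tilde\br_k=
\begin{cases}
\hat\br_k, & k<s_2,\\
\bA_k\bT_k^\top\bT_k\hat\bphi_k-\ba_k, & k\ge s_2.
\end{cases}
\]
Here $\bT_k$ is a sampling matrix of size $s_2$ for the distribution
$\hat\bphi_k(j)^2/\|\hat\bphi_k\|^2$, and is arbitrary if $\hat\bphi_k=\bm0$.
\end{definition}

None of these residuals vanishes, because $\ba_k\notin\Range(\bA_k)$. Write
$\gamma_k=\|\hat\br_k\|/\|\br_k\|-1\ge0$, so that \eqref{eq:ols} at step $k$
reads $\gamma_k\le\eps_1$. We need this only on average:
\begin{equation}\label{eq:acc}
\sum_{k=1}^{d-1}\gamma_k\le(d-1)\,\eps_1 .
\end{equation}
The constants of \cite{salsa} are $\eps^\star=\max\{\eps_1,\eps_2\}$ and
\[
\xi_k=1+2\kappa(\bA_k)\sqrt{k},\qquad
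\eta_k=\kappa(\bA_k)\sqrt{\zeta_k^{-2}-1},\qquad
\zeta_k=\frac{\|\bH_k\ba_k\|}{\|\ba_k\|}.
\]
As there, $\zeta_k$ is taken to be positive, although we use only $\eta_k\ge0$.
Since $\hat\ell_1=\ell_1$, it is enough to consider $d\ge2$.

\begin{theorem}[Relative Error Bound]\label{thm:main}
Let $2\le d\le n$ and $0<\eps_1,\delta<1$. Suppose that $s_2$ satisfies
\eqref{eq:s2} and that the row sketches satisfy \eqref{eq:acc} with probability
at least $1-\delta$. Then, with probability at least $1-\delta$, for all
$i=1,\dots,m$ simultaneously,
\begin{equation}\label{eq:main}
|\ell_d(i)-\hat\ell_d(i)|\le
\Big(\sqrt{\xi_{d-1}}+5(\eta_{d-1}+2)\kappa^2(\bA_d)\Big)(d-1)
\sqrt{\eps^\star}\;\ell_d(i).
\end{equation}
Moreover, the coefficient of $\ell_d(i)$ can be lowered to
\begin{itemize}
\item[(i)] $2\rho+\rho^2$ with $\rho=\sqrt{2(d-1)\eps_1}$, if $d\le s_2$;
\item[(ii)] $d-1$, if $d>s_2$. In this case the bound holds for every outcome.
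\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the Original Statement]
Inequality \eqref{eq:main} is the conclusion of \cite[Theorem~4]{salsa}. The
proof given there works on an event on which \eqref{eq:ols} holds at every
step, and this implies \eqref{eq:acc}. If the input \eqref{eq:quoted} is
granted, as it is there, our hypothesis follows by allowing failure probability
$\delta/(2k^2)$ at step $k$ and taking a union bound. For $\delta\le1/2$, this
at most triples $C$. Thus Theorem~\ref{thm:main} assumes no more than the
original theorem.
\end{remark}

\subsection{The Size of the Row Sketch}\label{sec:size}

This subsection is not used in the proof of Theorem~\ref{thm:main}. We include
it because the input \eqref{eq:quoted} is false for small $\delta$ if $C$ is
read as an absolute constant. The following replacement makes
Theorem~\ref{thm:main} independent of that input.

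\begin{proposition}[A Sufficient Sample Size]\label{prop:upper}
Let $\beta_k$ be a misestimation factor for $\hat\ell_k$. Suppose that at each
step $k<d$ the size $s_1$, fixed before the rows are drawn, satisfies
\begin{equation}\label{eq:s1}
s_1\ge\frac{k}{\beta_k}\max\Big\{8\log\frac{4k^3}{\delta},\;
\frac{4}{\eps_1\delta}\Big\}.
\end{equation}
Then \eqref{eq:acc} holds with probability at least $1-\delta$.
\end{proposition}

\begin{proposition}[A Necessary Sample Size]\label{prop:lower}
Assume \eqref{eq:s2}, and let $\delta\le1/10$, $\eps^\star\le10^{-5}$, and
$1\le s_1\le10^{-6}/(\eps^\star\delta)$. There is a matrix with $d=2$ columns
for which \eqref{eq:main} fails, for some $i$, with probability greater than
$\delta$.
\end{proposition}

For $\delta\le1/2$ and $C\ge24$, the original size \eqref{eq:quoted} implies
\eqref{eq:s1} whenever $\eps_1\le\frac{C}{4}\delta\log(1/\delta)$. In
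particular, it suffices for all $\eps_1$ if $C$ may depend on $\delta$.
Conversely, suppose that $C$ is absolute and that $\delta$ and $\eps_1=\eps_2$
are small. By Proposition~\ref{prop:lower}, the original size fails once
$\eps_1$ exceeds a large constant multiple of $\delta\log(1/\delta)$. Hence no
proof can remove this restriction.

\appendix

\section{Technical Lemmas and Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main} (Relative Error Bound)}
\label{sec:main}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
The unit vector $\bq_k$ lies in $\Range(\bA_{k+1})$, and the normal equations
make it orthogonal to $\Range(\bA_k)$. Hence $\bq_0,\dots,\bq_{d-1}$ is an
orthonormal basis of $\Range(\bA_d)$, which gives the identity. The inequality
is Cauchy--Schwarz applied to $\bv(i)=\sum_{k<d}(\bq_k^\top\bv)\,\bq_k(i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
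For $k<d$, both $\bq_k$ and $\bu_k$ are unit vectors in $\Range(\bA_d)$.

\medskip\noindent\textbf{Case 1: $d\le s_2$.}
Assume \eqref{eq:acc}. Here $\bu_0=\bq_0$, and $\tilde\br_k=\hat\br_k$ for
$1\le k<d$. The difference $\hat\br_k-\br_k$ lies in $\Range(\bA_k)$, so it is
orthogonal to $\br_k$. Therefore
\[
\bu_k^\top\bq_k=\frac{\|\br_k\|}{\|\hat\br_k\|}=\frac1{1+\gamma_k},
\qquad
\|\bu_k-\bq_k\|^2=2-\frac{2}{1+\gamma_k}\le2\gamma_k .
\]
By the triangle inequality in $\mathbb{R}^d$, Lemma~\ref{lem:basis}, and
\eqref{eq:acc},
\[
\Big(\sqrt{\hat\ell_d(i)}-\sqrt{\ell_d(i)}\Big)^2
\le\sum_{k<d}\big(\bu_k(i)-\bq_k(i)\big)^2
\le\ell_d(i)\sum_{k<d}\|\bu_k-\bq_k\|^2
\le\rho^2\,\ell_d(i).
\]
The two square roots thus differ by at most $\rho\sqrt{\ell_d(i)}$ and have sum
at most $(2+\rho)\sqrt{\ell_d(i)}$. Multiplying these bounds gives (i). This
implies \eqref{eq:main}, because
\[
2\rho+\rho^2\le(2\sqrt2+2)(d-1)\sqrt{\eps_1}\le5(d-1)\sqrt{\eps^\star}.
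\]

\medskip\noindent\textbf{Case 2: $d>s_2$.}
Lemma~\ref{lem:basis} gives $\bu_k(i)^2\le\ell_d(i)$ for each $k<d$. Hence
$0\le\hat\ell_d(i)\le d\,\ell_d(i)$, which gives (ii) since $d\ge2$. This
implies \eqref{eq:main}, because \eqref{eq:s2} yields
\[
\xi_{d-1}\,\eps^\star\ge\sqrt{d-1}\;\eps_2\ge\sqrt{s_2}\;\eps_2\ge1.
\qedhere
\]
\end{proof}

\begin{remark}[Another Reading of $\eps_2$]
One might drop the algorithm's rule \eqref{eq:s2} and let $\eps_2$ be the
accuracy actually attained, meaning that
$\|\tilde\br_k-\hat\br_k\|\le\eps_2\|\bA_k\|_F\|\hat\bphi_k\|$ for $1\le k<d$.
Then \eqref{eq:acc} still implies \eqref{eq:main}.

To see this, put $\bw_k=\hat\br_k/\|\hat\br_k\|$. The computation in Case~1
shows that $\sum_{k<d}\bw_k(i)^2$ is within $5(d-1)\sqrt{\eps^\star}\,\ell_d(i)$
of $\ell_d(i)$. Let $\theta_k$ be the angle between $\bu_k$ and $\bw_k$. The
matrix $\bm{E}=\bu_k\bu_k^\top-\bw_k\bw_k^\top$ has norm $\sin\theta_k$ and
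equals $\bH_d\bm{E}\bH_d$, so
$|\bu_k(i)^2-\bw_k(i)^2|\le\ell_d(i)\sin\theta_k$. Since
$\|\hat\br_k\|\ge\sigma_{\min}(\bA_{k+1})\|\hat\bphi_k\|$,
\[
\sin^2\theta_k\le\sin\theta_k\le
\frac{\|\tilde\br_k-\hat\br_k\|}{\|\hat\br_k\|}
\le\eps_2\sqrt{k}\,\kappa(\bA_{k+1}).
\]
Adding a column cannot decrease $\kappa$. Hence
$\sin\theta_k\le\sqrt{\xi_{d-1}\eps_2}$ for $1\le k\le d-2$, while
$\sin\theta_{d-1}\le(d-1)\kappa^2(\bA_d)\sqrt{\eps_2}$ and $\theta_0=0$. Adding
these errors gives \eqref{eq:main}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:upper} (A Sufficient Sample Size)}

We use the following consequence of the matrix Chernoff bound.

\begin{lemma}[{\cite[Theorem~5.1.1]{tropp}}]\label{lem:chernoff}
Let $\bM$ be a finite sum of independent random positive semidefinite
$k\times k$ matrices, each of norm at most $R$, with $\mathbb{E}\bM=\bm{I}$.
Then
$\Pr\big(\lambda_{\min}(\bM)\le\frac12\big)\le k(2/e)^{1/(2R)}\le ke^{-1/(8R)}$.
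\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Condition on the steps before step $k$. Put $\pi(i)=\hat\ell_k(i)/k$,
$R=k/(\beta_ks_1)$, and
\[
\bQ=(\bq_0\,|\cdots|\,\bq_{k-1}),\qquad
\bM=\bQ^\top\bS_k^\top\bS_k\bQ,\qquad
\bg=\bQ^\top\bS_k^\top\bS_k\bq_k .
\]
Row $i$ of $\bQ$ has squared norm $\ell_k(i)\le R\,s_1\pi(i)$, and in particular
it vanishes if $\pi(i)=0$. So $\bM$ has mean $\bm{I}$ and is a sum of $s_1$
independent positive semidefinite terms of norm at most $R$. By
Lemma~\ref{lem:chernoff} and \eqref{eq:s1}, the event
$G_k=\{\lambda_{\min}(\bM)>\frac12\}$ fails with probability at most
$\delta/(4k^2)$. Likewise $\bg$ is a sum of $s_1$ independent terms, each of
mean $\bQ^\top\bq_k/s_1=\bm0$, so
\[
\mathbb{E}\|\bg\|^2=\sum_{i:\,\pi(i)>0}\frac{\ell_k(i)\,\bq_k(i)^2}{s_1\pi(i)}
\le R\le\frac{\eps_1\delta}{4}.
\]
Write $\hat\br_k=\|\br_k\|(\bq_k+\bQ\bz)$. The sketched normal equations
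$\bQ^\top\bS_k^\top\bS_k\hat\br_k=\bm0$ become $\bM\bz=-\bg$. On $G_k$ we
therefore have
\[
\gamma_k=\sqrt{1+\|\bz\|^2}-1\le\tfrac12\|\bz\|^2\le2\|\bg\|^2,
\]
and so $\mathbb{E}[\gamma_k\mathbf{1}_{G_k}]\le\eps_1\delta/2$.

Now remove the conditioning. By Markov's inequality,
$\sum_{k=1}^{d-1}\gamma_k\mathbf{1}_{G_k}$ exceeds $(d-1)\eps_1$ with
probability at most $\delta/2$. Some $G_k$ fails with probability at most
$\sum_{k\ge1}\delta/(4k^2)<\delta/2$. Outside these two events, \eqref{eq:acc}
holds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower} (A Necessary Sample Size)}

\begin{proof}
Let $L=\sqrt{s_1/(8\delta)}>1$. Give the values
$(x_1,\dots,x_5)=(0,1,-1,L,-L)$ the probabilities
\[
(p_1,\dots,p_5)=\Big(\frac12-\frac1{2L^2},\ \frac14,\ \frac14,\
\frac1{4L^2},\ \frac1{4L^2}\Big),
\]
so that they have mean $0$ and variance $1$. Take $\ba_0(i)=\sqrt{p_i}$ and
$\ba_1(i)=\sqrt{p_i}\,(1+x_i)$. Then
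$\bA_2^\top\bA_2=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, so
$\xi_1=3$, $\eta_1=1$, and $\kappa^2(\bA_2)=(7+3\sqrt5)/2$. The relative error
allowed by \eqref{eq:main} is therefore less than $105\sqrt{\eps^\star}$, which
is less than $\frac12$.

By \eqref{eq:s2}, no column sketch is used. Row $i$ is drawn with probability
$p_i$, and the sketched coefficient is $1+\bar x$, where $\bar x$ is the mean
of the $s_1$ sampled values $x_i$. Consequently,
\[
\ell_2(i)=p_i(1+x_i^2),\qquad
\hat\ell_2(i)=p_i\Big(1+\frac{(x_i-\bar x)^2}{1+\bar x^2}\Big).
\]
The relative errors in rows $1$ and $2$ are $\bar x^2/(1+\bar x^2)$ and
$|\bar x|/(1+\bar x^2)$. One of them is at least $\frac12\min\{1,|\bar x|\}$.

Some sampled value equals $\pm L$ with probability at least
$1-e^{-4\delta}>2\delta$. Reversing the sign of the first such value preserves
probabilities and moves $\bar x$ by $2L/s_1$. Hence, with probability greater
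than $\delta$,
\[
|\bar x|\ge L/s_1=(8s_1\delta)^{-1/2}>210\sqrt{\eps^\star},
\]
and then \eqref{eq:main} fails.
\end{proof}

Repeating every row the same number of times leaves the constants and the
distribution of the relative errors unchanged, so the example can be taken with
$m\gg s_1$.

\end{document}
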